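# Robust Subspace Learning with an Unknown Outlier Distribution: Theory and Algorithms for a Differential Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) recovers a subspace of high relative dimension from $N$ inliers hidden among order $N^2$ outliers. This guarantee rests on the outliers being uniformly distributed, and a slight anisotropy can destroy it. We show that quadratic tolerance requires neither symmetry nor knowledge of the outlier distribution. Our approach searches, by semidefinite programming, for a differential operator that annihilates the data, and extracts normal vectors from its leading coefficient. It recovers the subspace exactly, in polynomial time, among $N^2/\mathrm{poly}(D,\log N)$ outliers in $\mathbb R^D$. The outliers may follow any unknown, polynomially conditioned mixture of a fixed number of Gaussians, or of other densities with rational scores, and the inliers may be adversarial. With noisy inliers, the method converges linearly from any initialization to an error proportional to the noise, and the exponent two is optimal. We also treat adversarial outliers perturbed by Gaussian noise of constant relative size, for which every constant fraction of inliers suffices.

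## 1. Introduction

Robust subspace recovery (RSR) asks for a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$, given $N$ inliers on it and $M$ outliers off it. The difficult regime is that of high relative dimension, $d/D\approx1$. For a hyperplane, the polynomial-time methods that assume only general position need all but a $1/D$ fraction of the points to be inliers (Hardt & Moitra, 2013).

DPCP does much better on random data. For unit-norm points $x_j$ and codimension $c=D-d$, Ding et al. (2021) study

$$\min_{B\in\mathbb R^{D\times c},\ B^\top B=I}\ \sum_j\|B^\top x_j\|_2. \tag{1}$$

They prove that its solutions span $\mathcal S^\perp$ for $M$ up to order $N^2/(cdD\log^2D)$, when inliers and outliers are uniform on their respective spheres.

Uniformity is what makes this work. The inliers contribute at most $N$ to (1), while the outliers contribute about $M\,\mathbb E\|B^\top o\|_2$. If this expectation depends on $B$, then the outliers decide the minimizer once $M/N$ is large. One would like to subtract their contribution. However, it must be known to within the inliers' share of the data, and the inliers can bias its estimation by that same amount. It is therefore unclear whether quadratic tolerance belongs to the RSR problem or only to one symmetric model.

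We show that it belongs to the problem. Many densities satisfy linear differential equations with polynomial coefficients. Adding mass on a subspace breaks such an equation unless its leading coefficient vanishes on that mass. The coefficients enter linearly, so we can search for them without fitting the density. We call this a *differential approach*.

**Contributions.** We prove that quadratically many outliers can be tolerated in polynomial time for a broad class of unknown mixtures, with adversarial inliers and unknown $d$ (Theorem 3). No separation or minimum weight is needed for the mixture components. For a single Gaussian, no conditioning assumption is needed either (Corollary 2). For smoothed adversarial outliers, which form a nonparametric class, we obtain exact recovery at every constant inlier fraction (Theorem 4). Finally, we prove global linear convergence under noise (Theorem 5) and show that the exponent two is then optimal (Proposition 1). Proofs are in the supplemental material.

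## 2. Related Work

DPCP was introduced by Tsakiris & Vidal (2018). Its quadratic tolerance was proved for one normal vector by Zhu et al. (2018), with noise by Ding et al. (2019), and for all normals simultaneously by Ding et al. (2021). These bounds assume uniform outliers. Maunu et al. (2019) allow anisotropic outliers, but then require $N/M$ to exceed a constant depending on the covariances. Tyler's estimator is invariant under linear maps and has the threshold $d/D$ for the inlier fraction (Zhang, 2016; Lerman & Zhang, 2026).

Other methods go below $d/D$ by modeling the inliers. List-decodable recovery (Raghavendra & Yau, 2020; Bakshi & Kothari, 2021) permits arbitrary outliers, but needs Gaussian-like inliers and has an exponent that grows with $M/N$. If all components, including the inliers, are Gaussian, mixture learning applies (Moitra & Valiant, 2010), with a large polynomial dependence on the inlier fraction. Bhaskara et al. (2019) handle smoothed data with inlier fraction about $(d/D)^\ell$ in time $D^{O(\ell)}$. They allow much smaller perturbations than we do, but a hyperplane with a constant inlier fraction requires $\ell=\Omega(D)$. We know of no earlier quadratic guarantee for arbitrary inliers, even among Gaussian outliers of unknown covariance.

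Several of our ingredients have precedents. Batenkov (2009) locates the jumps of a univariate function through the leading coefficient of an annihilating operator. Lasserre & Putinar (2015) and Bréhard et al. (2019) recover algebraic boundaries from exact moments in related ways. Liu & Moitra (2021) compose differential operators to remove mixture components one at a time. The relaxation of projectors is that of Lerman et al. (2015), and localization by Gaussian weights appears in Diakonikolas et al. (2018). What we add is a stable convex formulation for a singular component, whose conditioning does not deteriorate under localization.

## 3. Background

The dataset has $L\ge3$ points in $\mathbb R^D$, of which $M\ge1$ are outliers. The rest are inliers, which lie on an affine subspace $\mathcal S$ of dimension $d$ and codimension $c\ge1$, or near it in the noisy setting. The outliers are independent, and $p$ is the average of their densities. The subspace and the inliers may be chosen after the outliers are seen. Throughout, $\kappa\ge2$.

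**Definition 1** (Outlier models).

(a) *We write $p\in\mathcal R(k,r,\kappa)$ if $p=p_1+\dots+p_k$, where each $p_i$ is smooth and positive and $\nabla\log p_i=\rho_i/q_i$. Here $q_i$ and the entries of $\rho_i$ are polynomials of degree at most $r$, with coefficients bounded by $\kappa$ in absolute value, and $q_i\ge1$ on $\mathbb R^D$.*

(b) *We call $p$ $\kappa$-smoothed if it is the convolution of an arbitrary distribution with $\mathcal N(0,I)$, and $\int e^{\langle v,x\rangle^2/\kappa^2}p(x)\,dx\le2$ for every unit vector $v$.*

Model (a) includes mixtures of Gaussians, Student distributions, and densities $e^{-V}$ with $V$ a possibly non-convex polynomial. Model (b) includes Gaussian perturbations of any point set with subgaussian projections. The algorithms are given $k,r,\kappa$, but not $p$.

**Definition 2** (Core). *A core of radius $R$ is a collection of $N$ inliers of norm at most $R$ such that no proper affine subspace of $\mathcal S$ contains more than $N/2$ of them.*

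A core may be arbitrarily ill-conditioned, and there may be further inliers anywhere on $\mathcal S$.

A *window* is a change of variables $z=T^{-1}(x-b)$ together with the weight $w=e^{-\|z\|^2}$. We write $z_j,w_j$ for their values at the $j$-th point, and set

$$\bar z=(1,z),\qquad \tilde p(z)=|\det T|\,p(b+Tz)\,e^{-\|z\|^2}.$$

The functions $\tilde p_i$ are defined likewise. The window is *admissible* if $\|T\|_2\le10\kappa$ and $\|b\|\le11\kappa$. It may be arbitrarily thin.

For a polynomial $F$, let $|F|$ and $|F|_2$ be the $\ell_1$ and $\ell_2$ norms of its coefficients. The letter $C$ denotes a sufficiently large constant that may change between occurrences. It depends only on $k,r$ in model (a) and is universal in model (b). A polynomial is *tame* if its degree is at most $C$ and $|F|\le(D\kappa)^C$. Running times count real arithmetic, with exact exponentials and eigendecompositions. A *solution* of a program is a feasible point whose objective is within $1$ of the optimum.

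## 4. Global Optimality Analysis

We introduce a convex program for each outlier model and show that all its solutions nearly vanish on the inliers.

**Geometric quantities.** The randomness of the outliers enters only through the affine-invariant discrepancy

$$\eta_t:=\sup\Big|\sum_{\text{outliers}}w_jz_j^\beta-M\int z^\beta\tilde p(z)\,dz\Big|, \tag{2}$$

where the supremum is over all windows and all monomials $z^\beta$ of degree at most $t$.

**Lemma 1.** *There is a universal $C_0$ such that, for each $t\ge2$, with probability at least $1-L^{-2}$,*

$$\eta_t\le(2Dt)^{C_0t}\sqrt{M\log L}.$$

Quadratic tolerance comes from comparing this $\sqrt M$ with $N$.

### 4.1. Mixtures with Rational Scores

Fix $p\in\mathcal R(k,r,\kappa)$ and an admissible window. Put $q(z)=\prod_iq_i(b+Tz)$ and $\bar r=kr+1$. For an integer $\nu\ge0$, define

$$\nu_1=\nu,\qquad m_i=\nu_i+1,\qquad \nu_{i+1}=\nu_i+m_i\bar r,\qquad \operatorname{ord}(\nu)=\sum_{i=1}^km_i.$$

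**Lemma 2.** *For each coordinate $a$ and each $\nu\le C$, there is a differential operator $\mathcal D$ in $\partial_a$ of order $\operatorname{ord}(\nu)$ such that*

$$\int P\,(\mathcal Df)\,\tilde p_l=0$$

*for all $l\le k$, all polynomials $f$, and all polynomials $P$ of degree at most $\nu$. Its coefficients are tame and have degree at most $\bar r\operatorname{ord}(\nu)$. Its leading coefficient is $q^{\operatorname{ord}(\nu)}$.*

The leading coefficient is at least $1$, however close the components are and however thin the window is. Now set

$$m=\operatorname{ord}(2),\quad s=2+2m\bar r,\quad n=m+\operatorname{ord}(s+m\bar r),\quad t=n(\bar r+1),\quad \eta=\eta_{s+t}.$$

The variables of our program are a symmetric matrix $Q$ of size $D+1$ and operators $\mathcal L_a=\sum_{i=0}^mG_{a,i}\partial_a^i$, for $a\le D$, with polynomial coefficients of degree at most $s$. For an integer $1\le c'\le c$, we solve

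$$\begin{aligned}\min\quad&\max_{a,\ \deg z^\beta\le t}\ \Big|\sum_{j=1}^Lw_j\,(\mathcal L_az^\beta)(z_j)\Big|\\ \text{s.t.}\quad&0\preceq Q\preceq I,\quad\operatorname{tr}Q=c',\quad|G_{a,i}|\le\Theta,\\&G_{a,m}(z_j)\ge\bar z_j^\top Q\bar z_j\quad\text{for all }a,j.\end{aligned}\tag{3}$$

Here $\Theta$ is a fixed, sufficiently large power of $D\kappa$. If $\mathcal S$ is linear and $b=0$, we may also require the first row and column of $Q$ to vanish. We call this the *linear version* of (3).

**Theorem 1.** *Problem (3) can be solved in time $(LD\kappa)^C$. Suppose that $\mathcal S$ meets $\{\|z\|\le1\}$, and let $\varepsilon$ be the sum of the inliers' distances from $\mathcal S$ in the coordinates $z$. Then every solution satisfies*

$$\sum_{\text{inliers}}w_j\,\bar z_j^\top Q\bar z_j\le(D\kappa)^C(1+\eta+\varepsilon). \tag{4}$$

*The same holds for the linear version.*

The right side of (4) has no term of order $M$. The unknown distribution has been cancelled, and only its sampling fluctuations remain.

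### 4.2. Smoothed Outliers

A smoothed density need not satisfy a differential equation, but it satisfies differential inequalities. Assume that $\mathcal S$ is linear and the inliers are noiseless. In this model, given $N\le L$, we use the parameters

$$m=\lceil\log(10^5\kappa^2L/N)\rceil,\qquad t=\lceil C_2\kappa^2m\rceil,\qquad\xi=N(Dt)^{-C_3t}, \tag{5}$$

where $C_2,C_3$ are large universal constants. For $B\succeq(10\kappa D)^{-2}I$, put $w=e^{-x^\top Bx}$ and $u=(I+2B)^{1/2}x$. For polynomials $h(u)$ of degree at most $t$, define $\|h\|_*^2=\sum_jw_jh(u_j)^2+\xi|h|_2^2$. We solve

$$\min_{Q\succeq0,\ \operatorname{tr}Q=1}\ \ \max_{\|U\|_F\le1,\ \|h\|_*\le1}\ \sum_{j=1}^Lw_j\,(u_j^\top Qu_j)\,\langle U,\nabla^mh(u_j)\rangle, \tag{6}$$

where $U$ ranges over symmetric tensors of order $m$. The objective is the spectral norm of a matrix that is linear in $Q$, so (6) is a semidefinite program.

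**Theorem 2.** *Let $p$ be $\kappa$-smoothed and $N\ge(Dt)^{Ct}(1+\eta_{2t})$. With $O=\int e^{-x^\top Bx}p(x)\,dx$, every solution of (6) satisfies*

$$\sum_{\text{inliers}}w_j\,u_j^\top Qu_j\le10^{-4}N\,O^{1/4}+N(Dt)^{-3}. \tag{7}$$

The degree $t$ does not depend on $D$. The factor $O^{1/4}$ makes the errors summable when the program is applied repeatedly.

## 5. Convergence Analysis of a Shrinking Window Method

Each program produces a nonnegative quadratic that is small on the inliers. We use it to narrow the window and then solve again.

### 5.1. Noiseless Setting

**Algorithm 1** (Shrinking Window Method)

*Initialization:* core size $N$, radius $R$, step size $\mu$, iteration count $J$, and $E_0(x)=\|x\|^2/(10R)^2$.

1. For $\tau=0,\dots,J-1$, set $E_{\tau+1}=E_\tau+\mu A_\tau$, with $A_\tau$ obtained as follows.
   - In model (a), write $E_\tau=\min E_\tau+\|z\|^2$, solve (3) in this window with $c'=1$, and let $A_\tau=\bar z^\top Q\bar z$.
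   - In model (b), write $E_\tau=x^\top Bx$, solve (6), and let $A_\tau=u^\top Qu$.
2. Keep the points with $E_J\le1$.
3. Repeat $\lfloor N/(10(D+1))\rfloor$ times: delete a maximal affinely independent subset.
4. Return the affine hull of the remaining points.

**Theorem 3.** *Let $p\in\mathcal R(k,r,\kappa)$, and suppose the inliers lie on $\mathcal S$ and have a core of size $N$ and radius $R=\kappa$. Take $J=\lceil\log_2L\rceil$ and let $\mu$ be a suitable fixed power of $D\kappa\log L$. If $N\ge(D\kappa\log L)^C(1+\eta)$, then Algorithm 1 returns $\mathcal S$ exactly, in time $(LD\kappa)^C$. In particular, it succeeds with probability at least $1-L^{-2}$ whenever*

$$M\le\frac{N^2}{(D\kappa\log L)^C}. \tag{8}$$

The algorithm is deterministic and is not told $d$. Replacing one outlier by an arbitrary point changes $\eta$ by at most $C$, so the conclusion also survives $\sqrt M$ adversarial replacements.

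Our first corollary concerns normalized data. It contains the noiseless model of Ding et al. (2021), with a larger power of $D$, and covers centered elliptical outliers with any radial law.

**Corollary 1.** *Let the outliers be arbitrary nonzero multiples of i.i.d. samples from a mixture of $k$ centered Gaussians, whose covariances have condition number at most $\kappa$. Let $N$ inliers lie in a linear subspace of dimension $1\le d<D$, with every $d$ of them linearly independent. Under (8), the subspace can be recovered in polynomial time with probability at least $1-1/L$.*

For one Gaussian, all dependence on location and conditioning disappears.

**Corollary 2.** *Let the outliers be i.i.d. from any nondegenerate Gaussian. Let $N$ inliers lie on $\mathcal S$, with every $d+1$ of them affinely independent. If*

$$CN\le M\le N^2/(D\log L)^C,$$

*then $\mathcal S$ can be recovered in polynomial time with probability at least $4/5$.*

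We next turn to the nonparametric model.

**Theorem 4.** *Let $p$ be $\kappa$-smoothed and $\mathcal S$ linear. Suppose the inliers lie on $\mathcal S$ and have a core of size $N$ and radius $R=\kappa D$. Take $\mu=1$ and $J=\lceil2\log(200DL/N)\rceil$. If $N\ge(Dt)^{Ct}$, with $t=O(\kappa^2\log(\kappa L/N))$ as in (5), then Algorithm 1 returns $\mathcal S$ with probability at least $1-L^{-2}$, in time polynomial in $L$.*

Thus, for constant $\kappa$ and any constant inlier fraction, $\mathrm{poly}(D)$ points and time suffice, even for a hyperplane.

### 5.2. Noisy Setting

Now let $\mathcal S$ be linear, of known dimension $1\le d<D$. Suppose there are exactly $N$ inliers $y_j+\epsilon_j$, where

$$y_j\in\mathcal S,\qquad\|y_j\|\le\kappa,\qquad\|\epsilon_j\|\le\sigma,\qquad\frac1N\sum_jy_jy_j^\top\succeq\kappa^{-2}P_{\mathcal S}. \tag{9}$$

Following the holistic viewpoint of Ding et al. (2021), we update all normals at once. Start from any $d$-dimensional subspace $\mathcal S_0$. Given $\mathcal S_\tau$, with orthogonal projector $P_\tau$, solve the linear version of (3) with $c'=c$ and

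$$T_\tau=4\kappa\big(P_\tau+2^{-\tau}(I-P_\tau)\big).$$

Regard $Q$ as a $D\times D$ matrix, let $V$ be the span of its top $c$ eigenvectors, and set $\mathcal S_{\tau+1}=(T_\tau^{-1}V)^\perp$.

**Theorem 5.** *Let $p\in\mathcal R(k,r,\kappa)$, and assume (9) and $N\ge(D\kappa)^C(1+\eta)$. Then the largest principal angle satisfies*

$$\sin\angle(\mathcal S_\tau,\mathcal S)\le2^{-\tau}\qquad\text{whenever }2^{-\tau}\ge(D\kappa)^C\sigma.$$

*Under (8), this holds with probability at least $1-L^{-2}$.*

The attainable error is proportional to $\sigma$, with no additive term from the outliers. The next result shows that $N^2$ cannot be replaced by a higher power in Theorem 5, whatever the running time.

**Proposition 1.** *Let $D\ge2$, $0<\sigma\le1$, $N\ge CD$, and $M\ge100N^2/\sigma$, with outliers i.i.d. from $\mathcal N(0,I)$. No estimator achieves angle less than $\pi/4$ with probability $3/4$ for all hyperplanes and all inliers satisfying (9) with $\kappa=2\sqrt D$.*

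## 6. Conclusions

We showed that tolerance of quadratically many outliers extends from the uniform distribution to unknown mixtures with rational scores, even when the inliers are adversarial. A related program handles smoothed adversarial outliers at every constant inlier fraction. The results are theoretical: the exponent $C$ is large and grows at least exponentially with $k$. The optimal power of $D$, outlier densities with sharp boundaries, and unions of subspaces are not treated here.

## References

Bakshi, A. and Kothari, P. K. List-decodable subspace recovery: Dimension independent error in polynomial time. *SODA*, 2021.

Batenkov, D. Moment inversion problem for piecewise D-finite functions. *Inverse Problems*, 25, 2009.

Bhaskara, A., Chen, A., Perreault, A., and Vijayaraghavan, A. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

Bréhard, F., Joldes, M., and Lasserre, J.-B. On moment problems with holonomic functions. *ISSAC*, 2019.

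Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing*, 48, 2019.

Diakonikolas, I., Kane, D., and Stewart, A. Learning geometric concepts with nasty noise. *STOC*, 2018.

Ding, T., Zhu, Z., Ding, T., Yang, Y., Robinson, D., Vidal, R., and Tsakiris, M. Noisy dual principal component pursuit. *ICML*, 2019.

Ding, T., Zhu, Z., Vidal, R., and Robinson, D. P. Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach. *ICML*, 2021.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Lasserre, J.-B. and Putinar, M. Algebraic-exponential data recovery from moments. *Discrete & Computational Geometry*, 54, 2015.

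Lerman, G., McCoy, M. B., Tropp, J. A., and Zhang, T. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15, 2015.

Lerman, G. and Zhang, T. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

Liu, A. and Moitra, A. Settling the robust learnability of mixtures of Gaussians. *STOC*, 2021.

Maunu, T., Zhang, T., and Lerman, G. A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 20, 2019.

Moitra, A. and Valiant, G. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Raghavendra, P. and Yau, M. List decodable subspace recovery. *COLT*, 2020.

Tsakiris, M. C. and Vidal, R. Dual principal component pursuit. *JMLR*, 19, 2018.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

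Zhang, T. Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 2016.

Zhu, Z., Wang, Y., Robinson, D., Naiman, D., Vidal, R., and Tsakiris, M. Dual principal component pursuit: Improved analysis and efficient algorithms. *NeurIPS*, 2018.

## Supplemental Material

### A. Proofs for Section 4

**Proof of Lemma 1.** Consider the sets $\{f>0,\ g\le0\}$, where $f,g$ are polynomials in $x$ of degree at most $t$. Their VC dimension is $v=O((D+1)^t)$. Let $\Delta$ be the supremum, over these sets, of the absolute difference between the number of outliers in the set and its expectation.

The VC inequality gives $\mathbb E\Delta=O(\sqrt{Mv})$ (Vershynin, 2018, Section 8.3). Its proof by symmetrization uses only independence. The bounded differences inequality gives $\Delta\le\mathbb E\Delta+\sqrt{M\log L}$ with probability at least $1-L^{-2}$.

A monomial of degree $i\le t$ satisfies

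$$z^\beta e^{-\|z\|^2}=\int_0^\infty e^{-\lambda}\int_0^{\lambda^{i/2}}\big(\mathbf 1_{z^\beta>y}-\mathbf 1_{z^\beta<-y}\big)\mathbf 1_{\|z\|^2\le\lambda}\,dy\,d\lambda.$$

Since $z$ is affine in $x$, it follows that $\eta_t\le2\,t!\,\Delta$. ∎

**Proof of Lemma 2.** Write $\partial=\partial_a$. Tameness is preserved by boundedly many sums, products and derivatives. By admissibility, both $q$ and

$$q\,\partial\log\tilde p_i=\big(T^\top\rho_i(b+Tz)\big)_a\prod_{l\ne i}q_l(b+Tz)-2z_aq$$

are tame of degree at most $\bar r$. No bound on $T^{-1}$ is used.

Suppose $\psi>0$ and $\rho=q\,\partial\log\psi$ is tame of degree at most $\bar r$. Then $\partial^j\psi=q^{-j}\pi_j\psi$, where

$$\pi_0=1,\qquad\pi_{j+1}=q\,\partial\pi_j-j\pi_j\,\partial q+\rho\pi_j.$$

By the Leibniz rule, for $j\le C$ the operator

$$\mathcal A_{\psi,j}f:=q^j\psi^{-1}\partial^j(\psi f) \tag{10}$$

has tame coefficients of degree at most $j\bar r$, and leading coefficient $q^j$. This applies to $\psi=\tilde p_i$, to $\psi=q^{m_i}\tilde p_i$, and to $\psi=\tilde p_l/\tilde p_i$.

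Define $\mathcal D_if=\tilde p_i^{-1}\partial^{m_i}(q^{m_i}\tilde p_if)$, which is of the form (10). Integrating by parts $m_i$ times gives

$$\int P\,(\mathcal D_if)\,\tilde p_l=(-1)^{m_i}\int\big(\mathcal A_{\tilde p_l/\tilde p_i,\,m_i}P\big)\,f\,\tilde p_l. \tag{11}$$

There are no boundary terms. Indeed, each intermediate product, and its derivative, equals $\tilde p_l$ times a polynomial divided by a power of $q\ge1$. Such functions are integrable because of the Gaussian weight.

If $\deg P\le\nu_i$, the polynomial multiplying $f\tilde p_l$ on the right of (11) has degree at most $\nu_{i+1}$. When $l=i$, it equals $q^{m_i}\partial^{m_i}P=0$. Take $\mathcal D=\mathcal D_1\cdots\mathcal D_k$ and apply (11) for $i=1,\dots,l$. This proves the identity. The claims about the coefficients follow by composition. ∎

**Proof of Theorem 1.** We use two estimates. For $\deg F\le C$, we have $|F(z)|e^{-\|z\|^2}\le C|F|$. For $\deg F\le s+t$, definition (2) gives

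$$\Big|\sum_{\text{outliers}}w_jF(z_j)-M\int F\tilde p\Big|\le|F|\,\eta. \tag{12}$$

*Running time.* The program has $(2D)^C$ bounded variables, and its objective is $L(2D)^C$-Lipschitz. Take $Q$ proportional to the identity on its allowed block, $G_{a,m}=2\|\bar z\|^s$, and all other coefficients zero. This point is feasible, and so is a ball of radius $(2D)^{-C}$ around it within the equality constraints, since $|F(z)|\le|F|\,\|\bar z\|^s$ for $\deg F\le s$. The ellipsoid method therefore finds a solution in the stated time.

*The optimum is small.* The coefficient vectors of affine functions of $z$ that vanish on $\mathcal S$ form a $c$-dimensional space. Let $Q$ be the orthogonal projector onto a $c'$-dimensional subspace of it, and put $P=\bar z^\top Q\bar z$. Take $\mathcal L_a=P\,\mathcal D$, with $\mathcal D$ from Lemma 2 for $\nu=2$.

The leading coefficient is $Pq^m\ge P$, so this choice is feasible once $\Theta$ is large enough. It is also feasible for the linear version when that applies. By Lemma 2 and (12), the outliers contribute at most $(D\kappa)^C\eta$ to the objective. Since $P(z)\le\|\bar z\|\operatorname{dist}(z,\mathcal S)$, the inliers contribute at most $(D\kappa)^C\varepsilon$. Hence every solution has objective at most

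$$(D\kappa)^C(1+\eta+\varepsilon). \tag{13}$$

*A small objective forces (4).* Fix a solution. Choose an affine function $\ell(z)$ that vanishes on $\mathcal S$ and has unit gradient. It is tame because $\mathcal S$ meets the unit ball. Choose its sign and a coordinate $a$ so that $\partial_a\ell\ge D^{-1/2}$.

For every polynomial $f$, integration by parts gives

$$\int\mathcal L_a(q^mf)\,\tilde p_l=\int P_l\,f\,\tilde p_l,\qquad P_l=\sum_{i=0}^m(-1)^iq^{m-i}\mathcal A_{\tilde p_l,i}\,G_{a,i}.$$

Here $\deg P_l\le s+m\bar r$. Let $\mathcal D'$ be the operator of Lemma 2 for $\nu=s+m\bar r$, which has order $n-m$, and put

$$h=q^m\,\mathcal D'(\ell^n).$$

This polynomial is tame, has degree at most $t$, and satisfies $\int(\mathcal L_ah)\,\tilde p=0$. Expanding $h$ in monomials bounds the sum of $w_j\mathcal L_ah(z_j)$ over all points by $|h|$ times (13). Subtracting the outliers with (12) yields

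$$\Big|\sum_{\text{inliers}}w_j\,\mathcal L_ah(z_j)\Big|\le(D\kappa)^C(1+\eta+\varepsilon). \tag{14}$$

The operator $f\mapsto\mathcal L_a(q^m\mathcal D'f)$ has order $n$ and leading coefficient $G_{a,m}q^n$. Every derivative of $\ell^n$ of order below $n$ is divisible by $\ell$. Therefore

$$\mathcal L_ah=n!\,(\partial_a\ell)^n\,G_{a,m}\,q^n+\ell F$$

with $F$ tame. The second term contributes at most $(D\kappa)^C\varepsilon$ to (14). At each data point, the first is at least $D^{-n/2}\bar z_j^\top Q\bar z_j$, by feasibility and $q\ge1$. This proves (4). ∎

**Proof of Theorem 2.** Let $\lambda$ be the image of the measure $w(x)p(x)\,dx$ in the coordinates $u$. Its mass is $O\le1$. Completing the square shows that it is a mixture of Gaussians $\mathcal N(y,I)$.

Since $((I+2B)^{1/2}-I)^2\preceq2B$, every unit vector $v$ satisfies $\langle v,u\rangle^2\le2\langle v,x\rangle^2+4x^\top Bx$. Consequently,

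$$\int e^{\langle v,u\rangle^2/(4\kappa^2)}\,d\lambda\le2. \tag{15}$$

*A differential inequality.* Let $\phi_y$ be the density of $\mathcal N(y,I)$, let $\|U\|_F\le1$, and put $F=\langle v,u\rangle^2$. By the Leibniz rule, $\langle U,\nabla^m(F\phi_y)\rangle=Y\phi_y$, where $Y$ is a sum of three terms indexed by $i=0,1,2$. Up to sign, term $i$ is the product of $\binom mi$, of $\partial_v^iF$, and of the Hermite tensor of order $m-i$ in $u-y$ contracted with $U(v^{\otimes i},\cdot)$.

The last factor has Gaussian $L^2$ norm at most $\sqrt{m!}$. Gaussian hypercontractivity, $\|f\|_4\le3^{\deg f/2}\|f\|_2$ (O'Donnell, 2014), bounds its $L^4$ norm by $3^{m/2}\sqrt{m!}$. By (15), $\|\partial_v^iF\|_{L^4(\lambda)}\le C\kappa^2$. Thus, under the joint measure of $(y,u)$,

$$\|Y\|_2\le\Gamma:=\kappa^2C_1^m\sqrt{m!}$$

for a universal $C_1\ge1$. Integrate by parts, apply Cauchy–Schwarz, and average over the eigenvectors of $Q$. For every feasible $Q$, we obtain

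$$\Big|\int(u^\top Qu)\,\langle U,\nabla^mh\rangle\,d\lambda\Big|\le\Gamma\,\|h\|_{L^2(\lambda)}. \tag{16}$$

*Passing to the sample.* In the window $z=B^{1/2}x$, the map $z\mapsto u$ has norm at most $11\kappa D$. Rewriting a polynomial of degree at most $2t$ in terms of $z$ multiplies its coefficient norm by at most $(Dt)^{Ct}$. By (2) and the hypothesis on $N$, the weighted outlier sums of $h^2$ and of the integrand in (16) therefore differ from $M$ times their integrals by at most $\xi|h|_2^2$ and $\xi|h|_2$, respectively.

It follows that the outlier part of the sum in (6) has absolute value at most

$$(\Gamma\sqrt M+\sqrt\xi)\,\|h\|_*\le2\Gamma\sqrt L\,\|h\|_*.$$

Let $v$ now be a unit normal to $\mathcal S$ in the coordinates $u$. For $Q=vv^\top$ the inlier part vanishes, so the optimum is at most $2\Gamma\sqrt L$. For any solution, the inlier part is therefore at most $5\Gamma\sqrt L\,\|h\|_*$.

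*The test polynomial.* Put $\omega=C_1e^{3/2}/\sqrt m$. Let $h_0$ be the Taylor polynomial at zero, of degree $t-1$, of $H(y)=(\sin(\omega y)/\omega)^m$. Then $h_0(0)=0$ and $h_0^{(m)}(0)=m!$. Expanding in exponentials gives $|H^{(i)}|\le\omega^{-m}(m\omega)^i$ for all $i$.

Set $h(u)=h_0(\langle v,u\rangle)$. By (15), $\|\langle v,u\rangle^t\|_{L^4(\lambda)}\le(4\kappa\sqrt t)^t$. For large $C_2$, Taylor's theorem gives

$$\|h\|_{L^4(\lambda)}\le\omega^{-m}\Big(1+\big(4e\kappa m\omega/\sqrt t\big)^t\Big)\le2\omega^{-m}.$$

Hence $\|h\|_{L^2(\lambda)}\le2\omega^{-m}O^{1/4}$. Also $|h|_2\le(Dt)^{3t}$. Since $h$ vanishes on the inliers,

$$\|h\|_*^2\le L\|h\|_{L^2(\lambda)}^2+2\xi|h|_2^2.$$

Taking $U=v^{\otimes m}$, we conclude that

$$\sum_{\text{inliers}}w_j\,u_j^\top Qu_j\le\frac{10\,\Gamma\omega^{-m}}{m!}\,L\,O^{1/4}+\frac{8\Gamma}{m!}\sqrt{L\xi}\,|h|_2.$$

Because $m!\ge(m/e)^m$, we have $\Gamma\omega^{-m}/m!\le\kappa^2e^{-m}$. By (5), the first term is at most $10^{-4}NO^{1/4}$. Because $L\le e^mN$, the second is at most $N(Dt)^{-3}$ for large $C_3$. ∎

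### B. Proofs for Section 5

For Algorithm 1, define

$$O_\tau=\int e^{-E_\tau}p,\qquad\delta_\tau=\sum_{\text{core}}\big(1-e^{-E_\tau(x_j)}\big).$$

Then $O_0\le1$ and $\delta_0\le N/100$. Since $e^{-E_\tau(x_j)}\le w_j$,

$$\delta_{\tau+1}\le\delta_\tau+\mu\sum_{\text{inliers}}w_jA_\tau(x_j). \tag{17}$$

If $\delta_\tau\le N/50$, then at least $0.96N$ core points have $E_\tau\le1$.

**Lemma 3.** *If $\delta_J\le N/50$ and $e(MO_J+\eta_0)\le\lfloor N/(10(D+1))\rfloor$, then Algorithm 1 returns $\mathcal S$.*

*Proof.* The function $e^{-E_J}$ is a window weight times a constant at most $1$. So Step 2 keeps at most $e(MO_J+\eta_0)$ outliers. While a point outside $\mathcal S$ remains, every maximal affinely independent subset contains such a point. Step 3 therefore removes them all. It deletes at most $N/10$ points, so more than $N/2$ core points survive. Their affine hull is $\mathcal S$. ∎

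**Proof of Theorem 3.** We show by induction that $\delta_\tau\le N/50$ and $O_\tau\le2^{-\tau}+1/L$.

The Hessian of $E_\tau$ dominates that of $E_0$, so $\|T\|_2\le10\kappa$. By the induction hypothesis, at least $0.96N$ core points have $\|z_j\|\le1$. Thus $\mathcal S$ meets the unit ball, and $\|b\|=\|x_j-Tz_j\|\le11\kappa$. Theorem 1 and (17) give

$$\delta_{\tau+1}\le N/100+J\mu(D\kappa)^C(1+\eta)\le N/50.$$

Here the exponent in the hypothesis on $N$ is chosen after the one in $\mu$, which we fix below.

Let $\ell(z)=\gamma+\langle v,z\rangle$ correspond to a top unit eigenvector of $Q$, so that $A_\tau\ge\ell^2/(D+1)$. By (4), some core point with $\|z_j\|\le1$ has $|\ell(z_j)|\le1/2$. Hence $|\gamma|\le1/2+\|v\|$. Together with $\gamma^2+\|v\|^2=1$, this gives $\|v\|\ge1/4$.

The marginal density of $\tilde p$ along any unit direction is bounded by $\int\|\nabla\tilde p\|$. Therefore

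$$\int e^{-\mu A_\tau}\tilde p\le4\sqrt{\pi(D+1)/\mu}\int\|\nabla\tilde p\|.$$

The polynomials $q\,\partial_a\log\tilde p_i$ are tame and $q\ge1$, so

$$\int\|\nabla\tilde p\|\le(D\kappa)^C\int(1+\|z\|)^{\bar r}\,\tilde p\le(D\kappa\log L)^C\Big(\int\tilde p+\frac1L\Big).$$

For the last step, split the integral at $\|z\|^2=2\log L$. Beyond this radius, $(1+\|z\|)^{\bar r}e^{-\|z\|^2}\le C/L$.

Multiply by $e^{-\min E_\tau}\le1$, and take $\mu$ to be a large enough power of $D\kappa\log L$. Then $O_{\tau+1}\le\frac12(O_\tau+1/L)$, which completes the induction. Finally $MO_J\le2$, so Lemma 3 applies. The probabilistic statement follows from Lemma 1. ∎

**Proof of Corollary 1.** For each coordinate $a$, discard the points with $x_a=0$ and map the others to $x/x_a$ in the chart $\{x_a=1\}\cong\mathbb R^{D-1}$. This removes the unknown multipliers.

Scale each covariance so that $I\preceq\Sigma_i^{-1}\preceq\kappa I$. In the chart, component $i$ has density proportional to $q_i^{-D/2}$, where $q_i(x)=x^\top\Sigma_i^{-1}x\ge1$. The outlier density thus belongs to $\mathcal R(k,2,2D\kappa)$. Lemma 1 holds in all charts with probability at least $1-DL^{-2}\ge1-1/L$.

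For some $a$, coordinate $a$ has the largest magnitude in at least $N/D$ inliers. Their images contain a core of size $\lceil N/D\rceil$ and radius $\sqrt D$. Run Algorithm 1 in every chart, using the original $L$ in its parameters, and take the linear span of each output. By Theorem 3, one of these spans is $\mathcal S$.

Almost surely, no proper linear subspace contains $D$ outliers. Any subspace containing at least $N\ge2D$ data points therefore contains $d$ inliers, and hence contains $\mathcal S$. Return a span of smallest dimension among those containing at least $N$ points. ∎

**Proof of Corollary 2.** We use the following consequence of Diakonikolas et al. (2019). There is a constant $\epsilon_0>0$ and a polynomial-time algorithm that,given sufficiently many ($\mathrm{poly}(D)$) Gaussian samples of which an $\epsilon_0$ fraction has been replaced adversarially, returns a Gaussian within total variation distance $1/100$, with probability at least $9/10$.

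Apply it to the whole dataset, regarding the inliers as the replacements. Change coordinates so that the estimate is $\mathcal N(0,I)$. This does not alter $\eta$. One-dimensional projections show that the outlier mean now has norm at most $1$, and that the covariance lies between $I/2$ and $2I$. With probability at least $1-1/L$, all outliers have norm at most $\kappa=C\sqrt{D\log L}$.

If at least $N/2$ points lie outside this ball, they are inliers and their affine hull is $\mathcal S$. Otherwise the ball contains a core of size $\lceil N/2\rceil$, and Theorem 3 applies with $k=r=1$. ∎

**Proof of Theorem 4.** Since $L\le e^tN$, Lemma 1 and the bound $N\ge(Dt)^{Ct}$ imply the hypothesis of Theorem 2 with the stated probability.

For every $y$ and every feasible $Q$,

$$\mathbb E_{u\sim\mathcal N(y,I)}\,e^{-u^\top Qu}\le\det(I+2Q)^{-1/2}\le3^{-1/2}.$$

The measure $\lambda$ in the proof of Theorem 2 is a mixture of such Gaussians, so $O_\tau\le3^{-\tau/2}$. By (7), (17) and $J\le Dt$,

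$$\delta_J\le\frac N{100}+10^{-4}N\sum_{\tau\ge0}3^{-\tau/8}+\frac N{(Dt)^2}\le\frac N{50}.$$

Also $MO_J\le N/(200D)$, so Lemma 3 applies. The matrices in (6) have size at most $(2D)^{Ct}\le N$, which gives the running time. ∎

**Proof of Theorem 5.** The claim is trivial for $\tau=0$. Assume it for $\tau$, and put $\theta=2^{-\tau}$, $P=P_\tau$, and

$$W=4\kappa T_\tau^{-1}=P+\theta^{-1}(I-P).$$

For $y\in\mathcal S$ we have $\|y\|\le\|Wy\|\le\sqrt2\|y\|$. In the coordinates $z$, each noise vector has norm at most $\sigma/\theta\le1/2$. Hence every inlier has $\|z_j\|\le1$ and $w_j\ge1/e$.

Let $P'$ be the orthogonal projector onto $W\mathcal S$. By (9), the second moment matrix of the points $T_\tau^{-1}y_j$ dominates $P'/(16\kappa^4)$. Theorem 1 and $Q\preceq I$ give

$$\operatorname{tr}(QP')\le(D\kappa)^C\Big(\frac{1+\eta}N+\frac\sigma\theta\Big)\le\frac1{256D}.$$

Since $Q\preceq I$ and $\operatorname{tr}Q=c$, the $c$-th eigenvalue of $Q$ is at least $1/D$. So every unit $v\in V$ has $\|P'v\|\le1/16$, and

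$$|\langle Wv,y\rangle|=|\langle v,Wy\rangle|\le\|y\|/11\qquad\text{for all }y\in\mathcal S. \tag{18}$$

We claim that $\|Wv\|\ge1/(4\theta)$. This is clear for $\theta=1$. For $\theta\le1/2$, the induction hypothesis provides $y\in\mathcal S$ with $Py=Pv$, $\|y\|\le1.2$, and $\|(I-P)y\|\le1.2\,\theta$. Then (18) yields

$$\|Pv\|^2\le0.11+1.2\,\|(I-P)v\|.$$

This forces $\|(I-P)v\|\ge1/4$, which proves the claim.

Every unit normal to $\mathcal S_{\tau+1}$ has the form $Wv/\|Wv\|$. By (18), $\sin\angle(\mathcal S_{\tau+1},\mathcal S)\le4\theta/11\le\theta/2$. ∎

**Proof of Proposition 1.** For $a=1,2$, consider the hyperplane $\{x_a=0\}$. Draw the inliers from $\mathcal N(0,I)$ conditioned on

$$A_a=\{|x_a|\le\sigma,\ \|x_{-a}\|\le2\sqrt D\},$$

where $x_{-a}$ omits coordinate $a$. This event has probability $\pi_*\ge\sigma/3$. The inliers' projections onto the hyperplane are subgaussian, with covariance at least $\frac58I$. Since $N\ge CD$, standard covariance concentration shows that (9) holds with probability at least $0.99$ (Vershynin, 2018, Section 4.7).

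Shuffle the $L=N+M$ points. Their likelihood ratio against $L$ standard Gaussians is the average of $\prod_{j\in I}\mathbf 1_{A_a}(x_j)/\pi_*$ over all $N$-subsets $I$. For two independent uniform subsets $I,I'$, its second moment is

$$\mathbb E\,\pi_*^{-|I\cap I'|}\le\Big(1+\frac N{\pi_*L}\Big)^N\le e^{3N^2/(\sigma L)}\le e^{0.03}.$$

The first inequality holds because sampling with replacement can only increase the expectation of a convex function of the count (Hoeffding, 1963).

The two data distributions are therefore within total variation distance $\sqrt{e^{0.03}-1}<0.18$ of each other. No output is at angle less than $\pi/4$ from both hyperplanes, so the two success probabilities sum to less than $1.18$. The supposed estimator would make their sum at least $2\cdot0.99\cdot0.75>1.18$, a contradiction. ∎
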